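# Testing Computability by Bounded-Width OBDDs: A Classification of the Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tester for a class of Boolean functions queries a function at a few points and distinguishes members of the class from functions that are far from it. Ron and Tsur showed that about $\log n$ queries are necessary and sufficient for the functions computed by width-2 *Ordered Binary Decision Diagrams* (OBDDs) with a given variable order. Linear functions and monomials need only a constant number of queries, while width-4 OBDDs need a linear number.

We determine which behaviors are possible and what causes them. We consider *every* class of bounded OBDD width that is closed under fixing and negating variables, identifying adjacent variables, and inserting irrelevant ones. For a small constant distance parameter, the query complexity of such a class is either $O(1)$, or $\Theta(\log\log n)$, or $\Theta(\log n)$, or between $\Omega(\sqrt{n/\log n})$ and $O(n)$. All four cases occur, and each has a structural characterization. In particular, constantly many queries suffice if and only if the class is closed under permuting the variables. The exponent $1/2$ in the last case is optimal.

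## 1 Introduction

A central goal of property testing [23, 14] is to understand when recognizing the members of a class is much cheaper than learning them. For classes defined by a computational device, most positive answers rely on approximating the members by functions of few variables [21, 9].

Ron and Tsur [22] found an exception. Width-2 OBDDs may depend strongly on all $n$ variables. Nevertheless, for a given variable order they can be tested with $\tilde O(\log n/\epsilon)$ queries, and $\Omega(\log n)$ queries are necessary. This class contains the linear functions and the monomials, which can be tested with constantly many queries [7, 21]. It is contained in the class of width-4 OBDDs, which requires $\Omega(n)$ queries [13, 8].

These results concern individual classes. They leave open which restricted kinds of OBDDs can be tested efficiently, and whether $\log n$ is just one of many intermediate complexities. We answer both questions for all classes that are closed under the basic order-preserving substitutions.

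### 1.1 Our Results

The order of the variables is $x_1,\dots,x_n$ throughout. A class of Boolean functions has *bounded width* if, for some constant $w$, all its members have width-$w$ OBDDs. It is *minor-closed* if it is nonempty and closed under four operations: fixing a variable, negating a variable, identifying two adjacent variables, and inserting an irrelevant variable.

Some closure assumption is needed. There are subclasses of the linear functions with query complexity $\Theta(n)$ [13], and padding them gives essentially any smaller growth rate.

Three properties of a class determine its complexity. Precise definitions appear in Section 2.

- It is *symmetric* if it is closed under permuting the variables.
- It is *tame* if its members can be approximated, to any fixed accuracy, by functions of a linear form $\sum_i a_ix_i$ over an abelian group of bounded size.
- It is *spreading* if, whenever it permits an arbitrary linear form on one interval of the variables, it permits that form to involve all the variables.

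**Theorem 1.1** *Let $\mathcal C$ be a minor-closed class of bounded width. For every sufficiently small fixed $\epsilon>0$, the query complexity of testing $\mathcal C$ with distance parameter $\epsilon$ is:*

1. *$O(1)$, if $\mathcal C$ is symmetric;*
2. *$\Theta(\log\log n)$, if $\mathcal C$ is tame and spreading but not symmetric;*
3. *$\Theta(\log n)$, if $\mathcal C$ is tame but not spreading;*
4. *$\Omega(\sqrt{n/\log n})$ and $O(n)$, if $\mathcal C$ is not tame.*

*Exactly one case applies. The upper bounds hold for every fixed $\epsilon>0$.*

Thus, for these classes, any tester with $o(\sqrt{n/\log n})$ queries can be replaced by one with $O(\log n)$ queries.

The table gives examples. A *program over a finite group* $G$ [4] computes a Boolean function of the product $g_1(x_1)\cdots g_n(x_n)$, where $g_i:\{0,1\}\to G$.

| Class | Query complexity |
|---|---|
| Programs over a fixed abelian group; $k$-juntas | $O(1)$ |
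| Decision lists that read the variables in order | $\Theta(\log\log n)$ |
| Width-2 OBDDs | $\Theta(\log n)$ |
| DNFs whose terms occupy non-overlapping intervals | $\tilde\Theta(\sqrt n)$ |
| Programs over a fixed non-abelian group | $\Theta(n)$ |

The last two rows show that neither exponent in the fourth case can be improved.

**Theorem 1.2** *There is a minor-closed class of width 3 that is not tame and can be tested with $O(\sqrt n\log^3 n)$ queries for every fixed $\epsilon$. For every non-abelian finite group $G$, testing the programs over $G$ requires $\Omega(n)$ queries for some fixed $\epsilon$.*

Our testers have two-sided error. Their constants depend on $\mathcal C$ and $\epsilon$ and come from compactness arguments, so they are not explicit. We do not determine the exact exponent of each class in the fourth case.

### 1.2 Techniques

The proof rests on a structure theorem: a class is tame unless it contains one of two obstructions. The first resembles the Tribes function, in which many rare events together affect the output. The second is a long product in a finite group whose factors generate quadratic terms. We find the obstructions by applying Ramsey's theorem to the transition maps of an OBDD, keeping track both of the maps that are possible and of those that are likely.

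#### 1.2.1 The Upper Bounds

For a tame class, we first obtain oracle access to a linear form that nearly determines the tested function. This takes constantly many queries. The difficulty is that characters modulo $m$ are not orthogonal on $\{0,1\}^n$, so a function may correlate with unboundedly many of them. We show that a character of *maximum* correlation can still be decoded locally.

We then show that the distance to the class is nearly determined by a bounded description of the sequence of coefficients. In general this description is found by binary search. For a spreading class we need only compare the positions of a few exceptional coefficients, and for a symmetric class their positions do not matter.

#### 1.2.2 The Lower Bounds

The two small lower bounds use communication complexity, following Blais, Brody and Matulef [6]. The logarithmic one generalizes the construction of [22] and its analysis in [8]. The first obstruction leads to a collision problem. For the second, we show that an algorithm with $o(n)$ queries cannot notice the replacement of one factor by an entire product of factors on the same variables.

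### 1.3 Additional related work

Goldreich [13] proved an $\Omega(\sqrt n)$ lower bound for width 4, and Brody, Matulef and Wu [8] proved an $\Omega(n)$ bound for every constant width at least 4.

The closest classification is due to Tesson and Thérien [24]. They showed that the randomized communication complexity of a regular language has order $1$, $\log\log n$, $\log n$ or $n$. Regular languages have also been classified by quantum query complexity [1] and by testing complexity [5]. In these works, as in Newman's [19], the device is known and its input is examined. Here the device is unknown, and the input is a truth table of length $2^n$.

The use of Ramsey's theorem and idempotents is standard in the algebraic theory of automata. Our first obstruction is akin to the *leaks* of probabilistic automata [12]. Testing by implicit learning was introduced in [9]. For characters of $\mathbb Z_2^n$, constant-query versions of the Goldreich–Levin algorithm [15] appear in [16, 26]. Local correction of group-valued linear functions on the Boolean cube is studied in [3, 2]. There the oracle returns noisy values of the form itself, whereas ours returns a noisy, unknown Boolean function of it.

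### 1.4 Organization

Section 2 contains definitions and basic facts. Section 3 proves the structure theorem. The testers are given in Section 4. Section 5 proves the lower bounds and concludes the proofs of Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $d(f,g)=\Pr_x[f(x)\ne g(x)]$ for a uniform $x$. Let $d(f,\mathcal C)$ be its minimum over the members $g$ of $\mathcal C$ with the same number of variables as $f$. A *tester* must accept when $f\in\mathcal C$ and reject when $d(f,\mathcal C)>\epsilon$, in each case with probability at least $2/3$. It may be adaptive.

A *minor* of a function $f$ is obtained by the four operations of Section 1.1. In particular, split $[n]$ into consecutive, possibly empty, intervals $I_1,\dots,I_k$, and choose two assignments $u_j^0,u_j^1$ to each $I_j$. Then $y\mapsto f(u_1^{y_1}\cdots u_k^{y_k})$ is a minor.

From now on $\mathcal C$ is a minor-closed class of width at most $w$. There are at most $2^{c_wn}$ functions of width $w$ on $n\geq1$ variables, for an integer $c_w$. Hence checking consistency with $O(n/\epsilon)$ random examples tests $\mathcal C$.

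A *linear form* into a finite abelian group $A$ is a function $\ell_a(x)=\sum_i a_ix_i$ with $a\in A^n$.

**Definition 2.1** *A function is* $k$-abelian *if it equals $F\circ\ell$ for some function $F$ and a linear form $\ell$ into a group of order at most $k$. A family of functions, not necessarily Boolean, is* tame *if for every $\delta>0$ there is a $k$ such that each member is $\delta$-close to a $k$-abelian function.*

**Definition 2.2** *Let $H$ be a finite abelian group, $\Phi:\{0,1\}^s\times H\to\{0,1\}$, and $0\le j\le s$. The class $\mathcal C$* admits $\Phi$ at $j$ *if $\Phi(x,\lambda(z))\in\mathcal C$ for every linear form $\lambda$ into $H$, in any number of variables, where the variables $z$ are placed between $x_j$ and $x_{j+1}$.*

*The class is* spreading *if, whenever it admits $\Phi$ at $j$, it also admits $(x,h)\mapsto\Phi(x,h+\mu(x))$ at $j$ for every linear form $\mu:\{0,1\}^s\to H$.*

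For example, width-2 OBDDs are tame by [22, Claim 2.5]. They admit $x_2x_3+h$ over $\mathbb Z_2$ at $j=3$. They are not spreading, since $x_1+x_2x_3$ has width 4.

Ordered decision lists have width 3, and they are tame because they are close to juntas. They admit $\Phi$ only when it does not depend on $h$. Indeed, a decision list can be made constant by fixing one variable, while a suitable linear form remains surjective after any such fixing. So they are spreading. They are not symmetric, as they contain $x_1\wedge(x_2\vee x_3)$ but not $x_2\wedge(x_1\vee x_3)$.

**Claim 2.1** *Inserting irrelevant variables does not change $d(f,\mathcal C)$. If a fraction $p$ of the restrictions of $f$ to a given set of $s$ variables lie outside $\mathcal C$, then $d(f,\mathcal C)\ge p2^{-s}$.*

**Proof:** The distance between two functions is the average distance between their corresponding restrictions. Both statements follow, since restricting or padding a member of $\mathcal C$ gives a member of $\mathcal C$. ■

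Besides Ramsey's theorem, we use the following known results.

- **Finite unions** (from [17], by compactness). For every $k$ and every number of colors there is a $k'$ with the following property. Every coloring of the nonempty subsets of $[k']$ has nonempty sets $B_1,\dots,B_k$, with $\max B_i<\min B_{i+1}$, all of whose nonempty unions have the same color.
- **Linearity testing** [7]. If a map $\Lambda$ between finite abelian groups satisfies $\Pr[\Lambda(y)+\Lambda(y')\ne\Lambda(y+y')]=p<1/6$, then it is $2p$-close to a homomorphism.
- **Noisy binary search** [11]. A position among $n$ can be found with probability $1-\gamma$ by $O(\log(n/\gamma))$ comparisons, each of which errs independently with probability at most $1/3$.
- **Greater-Than** [25]. Comparing two numbers in $[M]$ has public-coin communication complexity $\Omega(\log\log M)$.
- **Augmented Index** [18]. Suppose Alice holds $b\in\{0,1\}^M$, and Bob holds $p$ and $b_1,\dots,b_{p-1}$. A public-coin one-way protocol in which Bob finds $b_p$ with probability $2/3$ uses $\Omega(M)$ bits.

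### 2.2 Properties of OBDDs

For $f\in\mathcal C$, the *states* at level $i$ are the distinct subfunctions obtained by fixing $x_1,\dots,x_i$. There are at most $w$ of them, and we number them starting from 1.

An assignment $x$ to an interval $I=(i,j]$ defines a map $T(x)$ from the states at level $i$ to those at level $j$. We compose maps from left to right, so $T(xy)=T(x)T(y)$. The *rank* of a map is the size of its image. The *value set* of $I$ is the set of all the maps $T(x)$, and $\rho(I)$ is their least rank. Enlarging $I$ cannot increase $\rho(I)$.

A *run* is a sequence of at least two consecutive intervals such that every nonempty union of consecutive ones has the same value set $E$. In this case $E$ is a semigroup. There are finitely many possible value sets. By Ramsey's theorem, any sufficiently long sequence of consecutive intervals therefore yields a long run, whose intervals are unions of the given ones.

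**Claim 2.2** *Consider a run with value set $E$.*

1. *There is a set $\mathcal F$ of Boolean functions on $E$ that separates the elements of $E$, such that $\varphi(T(x))\in\mathcal C$ for all $\varphi\in\mathcal F$. Here $x$ ranges over assignments to the whole run.*
2. *If $e\in E$ is idempotent, then $G_e=\{g\in eEe:\operatorname{rank}g=\operatorname{rank}e\}$ is a group with identity $e$, and it acts faithfully on the image of $e$.*

**Proof:** Two different maps send some state to different subfunctions. Fix a prefix that reaches this state and a suffix on which the subfunctions differ. The resulting restriction of $f$ gives a function $\varphi$ that separates the two maps.

Each $g\in G_e$ permutes the image of $e$, and is determined by this permutation because $g=eg$. These permutations are closed under composition, so they form a group. ■

Now split an interval $I$ into a head, a middle and a tail. Suppose that $u$ and $v$ are assignments to the head and tail with $\operatorname{rank}T(u)=\operatorname{rank}T(v)=\rho(I)=r$. For each assignment $x$ to the middle, $T(uxv)$ also has rank $r$. Thus $T(xv)$ restricts to a bijection $\pi(x)$ from the image of $T(u)$ to the image of $T(v)$.

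We call $\pi$ *affine* if $\pi(x)=\big(\prod_i g_i^{x_i}\big)\pi(0)$ for commuting permutations $g_i$. In that case $T(uxv)$ is a function of a linear form into an abelian subgroup of the symmetric group $S_r$. Being affine is preserved by restricting variables and by composing with fixed bijections on either side.

**Definition 2.3** *The interval $I$ is a* defect of rank $r$ *if $\rho(I)=r$ and $\pi$ is not affine for some such splitting and some such $u,v$.*

## 3 The Structure of Minor-Closed Classes

Write $\mathrm{AND}(y)$ for the conjunction of the bits of $y$. In the next two definitions, $y_1,\dots,y_M$ are consecutive blocks of variables.

**Definition 3.1** *The class $\mathcal C$ has a* tribes obstruction *if for all $k$ and $M$ it contains a function $\Gamma(\mathrm{AND}(y_1),\dots,\mathrm{AND}(y_M))$, where $y_j\in\{0,1\}^k$ and the value of $\Gamma$ at every unit vector differs from $\Gamma(0)$.*

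**Definition 3.2** *The class $\mathcal C$ has a* group obstruction *if there are a finite group $G$ and an element $c\ne1$ of $G$ with the following property. For every even $L$ there is a set $S$ of functions $\{0,1\}^L\to G$ such that:*

1. *$S$ contains the constant $1$ and is closed under pointwise inversion.*
2. *The function $u(x)=c^{\sum_{i\le L/2}x_ix_{i+L/2}}$ is a pointwise product of members of $S$.*
3. *For every $M$ there is a set $\mathcal F$ of Boolean functions that separates the elements of $G$, such that $\varphi(s_1(y_1)\cdots s_M(y_M))\in\mathcal C$ for all $\varphi\in\mathcal F$ and all $s_1,\dots,s_M\in S$.*

We call $\mathcal C$ *unobstructed* if it has neither obstruction.

**Theorem 3.1** *An unobstructed class is tame.*

We begin with a fact about arbitrary sparse sets.

**Claim 3.1** *For every $k$ there is an $\eta>0$ such that the indicator of every nonempty $Z\subseteq\{0,1\}^n$ of density at most $\eta$ has the conjunction of $k$ variables as a minor.*

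**Proof:** Put $b_k=0$, $b_{a-1}=1+2^k(b_a+1)$ and $\eta=2^{-b_0}$. Choose $z\in Z$ and $x\in\{0,1\}^n$ uniformly and independently. Let $h_i$ be the density of $Z$ among the extensions of $z_1\cdots z_i$. Then $h_0\le\eta$, $h_n=1$ and $h_{i+1}\le2h_i$.

Set $t_0=0$. For $a\ge1$, let $t_a$ be the first $i$ with $h_i\ge2^{-b_a}$, and let $I_a=(t_{a-1},t_a]$. Note that $h_{t_a}\le2^{1-b_a}$ for all $a\ge0$. For a nonempty $B\subseteq[k]$, let $z^B$ agree with $x$ on the intervals indexed by $B$ and with $z$ elsewhere.

Let $a=\min B$, and condition on $z_1\cdots z_{t_{a-1}}$. We bound the *deficiency*, that is, length minus entropy, of the remaining bits of $z^B$. The bits of $z$ before position $i$ determine which interval contains $i$. Given the earlier bits of $z$ and $x$, the bit $z_i^B$ is therefore either uniform, or equal to $z_i$ with $i>t_a$.

Conditioning only decreases entropy. By the chain rule, the deficiency is thus at most the expected deficiency of $z_{t_a+1}\cdots z_n$ given $z_1\cdots z_{t_a}$. This is $\mathbb E\log(1/h_{t_a})\le b_a$.

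A distribution of deficiency $b$ gives probability at most $(b+1)/\log(1/\gamma)$ to a set of density $\gamma$. Hence
$$\Pr[z^B\in Z]\le\frac{b_a+1}{b_{a-1}-1}=2^{-k}.$$
So for some $z$ and $x$, all $2^k-1$ strings $z^B$ lie outside $Z$. Letting the $a$'th variable choose between $x$ and $z$ on $I_a$ gives the required minor. ■

The next claim says that, without a tribes obstruction, a drop in rank that is possible many times is also likely.

**Claim 3.2** *Suppose $\mathcal C$ has no tribes obstruction. For every $\delta>0$ there is a $K(\delta)$ such that the following holds for all $f\in\mathcal C$ and all $r$. If $x$ is a uniform assignment to $K(\delta)$ consecutive intervals, each with $\rho\le r$, then $\Pr[\operatorname{rank}T(x)>r]\le\delta$.*

**Proof:** Suppose this fails for some $\delta$ and $r$, with arbitrarily many intervals. Apply Ramsey's theorem, coloring each union of consecutive intervals by its value set and by the distribution of $T(x)$, rounded to finer and finer precision. By compactness we obtain a semigroup $E$ and a distribution $\mu$ on $E$ with the following property. For every $\eta>0$ there are arbitrarily long runs with value set $E$ in which the map of every union of consecutive intervals is distributed within statistical distance $\eta$ of $\mu$.

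Consequently, the product of two independent samples of $\mu$ has distribution $\mu$. Also, $\mu$ gives probability at least $\delta$ to ranks above $r$, and $E$ contains a map of rank at most $r$.

Let $r'$ be the least rank in the support of $\mu$, and let $p<1$ be the probability of a larger rank. A product has rank above $r'$ only if both factors do. So $p\le p^2$, and $p=0$. The support is therefore a semigroup all of whose elements have rank $r'>r$. Choose an idempotent $e$ in it.

In each interval of a run, the set $\{x:eT(x)e\notin G_e\}$ is nonempty and has density at most $\eta$. For any given $k'$, and for $\eta$ small enough, Claim 3.1 gives a minor of $eT(x)e$ on $k'$ variables that lies outside $G_e$ exactly at the all-ones input. Color each nonempty $B\subseteq[k']$ by the value of this minor at the input whose set of zeros is $B$. The finite unions theorem gives a further minor, on $k$ variables, that takes a single value $g\in G_e$ except at the all-ones input.

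Group the intervals of the run into triples. In each triple, fix the first interval to have map $e$, make the above substitution in the second, and fix the third to have map $g^{-1}$. The triple then has map $e$, except that at the all-ones input it has some map $t\in eEe\setminus G_e$.

In a long enough run, $M$ triples have the same $t$. Fix all other intervals to have map $e$. By Claim 2.2, some $\varphi\in\mathcal F$ separates $e$ from $t$. This gives a tribes obstruction, a contradiction. ■

**Claim 3.3** *Suppose $\mathcal C$ has no group obstruction. There is a $K_0$ such that, for all $f\in\mathcal C$, no interval $I$ contains $K_0$ disjoint defects of rank $\rho(I)$.*

**Proof:** Otherwise there are arbitrarily long runs with a common value set $E$, of least rank $r$, in which every interval contains a defect of rank $r$. Take an idempotent power $e$ of a map of rank $r$. Then $G=G_e=eEe$. Since $G\subseteq E$, any $G$-valued function of one variable is a minor of $T$ on any interval of the run.

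Suppose $G$ is not abelian. Take $S=\{g^{x_i}:g\in G,\ i\le L\}$, and let $c=[g,g']$ be a nontrivial commutator. The pointwise commutator of $g^{x_i}$ and $(g')^{x_j}$ is $c^{x_ix_j}$. Together with Claim 2.2, this gives a group obstruction.

Suppose $G$ is abelian. On each interval, $eT(x)e$ is not affine, because one of its restrictions is the map $\pi$ of a defect composed with two fixed bijections. Hence the effect of flipping some variable depends on another variable. So there is a restriction to two variables $x,y$, in this order, of the form
$$g_0\,g_1^x\,g_2^y\,c^{xy},\qquad c\ne1.$$
The preceding interval can cancel $g_0g_1^x$, and the following one can cancel $g_2^y$. Thus a triple of intervals has $c^{xy}$ as a minor. By first negating $x$ we similarly obtain $c^{-xy}$.

The same $c$ occurs for arbitrarily many triples of a run, and we fix the remaining intervals to have map $e$. Now $S=\{1\}\cup\{c^{\pm x_ix_j}:i<j\le L\}$ gives a group obstruction. ■

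**Proof of Theorem 3.1:** By taking products of groups, functions of boundedly many members of tame families again form a tame family. We show by downward induction on $r$ that the functions $x\mapsto T(x)$, over all $f\in\mathcal C$ and all intervals with $\rho\ge r$, form a tame family. This is vacuous for $r>w$, and the case $r=1$ proves the theorem.

For the induction step, call an interval *easy* if it has at most one variable or has $\rho>r$. The maps of easy intervals form a tame family. Let $\rho(I)=r$.

Assume first that $I$ contains no defect of rank $r$. Repeatedly remove from $I$ its shortest nonempty prefix with $\rho=r$, and call these prefixes *pieces*. Each piece is the union of two easy intervals, and the final remainder is easy. Fix $\delta$ and let $K=K(\delta)$. If there are at most $2K$ pieces, then $I$ consists of boundedly many easy intervals.

Otherwise, let the head consist of the first $K$ pieces, and let the tail consist of the last $K$ pieces and the remainder. By Claim 3.2, both have maps of rank $r$ with probability at least $1-2\delta$. For each of the boundedly many such pairs of maps, $T$ is a $w!$-abelian function of the middle variables, since $I$ is not a defect. Hence, up to error $2\delta$, the function $T$ on $I$ is determined by boundedly many members of tame families. As $\delta$ was arbitrary, these intervals give a tame family.

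For a general $I$, repeatedly remove the shortest prefix that contains a defect of rank $r$. By Claim 3.3 this happens fewer than $K_0$ times. Separating the last variable of each prefix splits $I$ into boundedly many intervals, each of which is easy or of the kind just treated. ■

**Claim 3.4** *A symmetric class is unobstructed and spreading.*

**Proof:** In a symmetric class any two variables may be identified. Identifying some of the variables $z$ in Definition 2.2 with the variables $x$ shows that the class is spreading.

Either obstruction would give, for every $M$, a member $f(x,y)$ with $x,y\in\{0,1\}^M$ whose value on a pair of unit vectors indicates whether they are equal. For a tribes obstruction, take $k=2$ and reorder the variables. For a group obstruction, identify the blocks to obtain $\varphi\circ u$ with $\varphi(c)\ne\varphi(1)$. Such a function has width at least $M$, which is impossible for $M>w$. ■

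## 4 The Testing Algorithms

### 4.1 The Testing Algorithm for Tame Classes

The three testers of Theorem 1.1 share the outline in Figure 1. They differ only in the implementation of Step 3.

> **Test-class**
>
> Input: oracle access to $f$; distance parameter $\epsilon$.
>
> 1. Let $\delta=\epsilon/20$. Choose $k\ge2$ such that every member of $\mathcal C$ is $\delta$-close to a $k$-abelian function.
> 2. Run **Find-form**$(f,k,\delta)$. If it fails, reject. Otherwise it returns a function $F$ and an oracle for a linear form $\ell$.
> 3. Estimate $d(F\circ\ell,\mathcal C)$ to within $\delta$.
> 4. Accept if and only if the estimate is at most $7\delta$.

Figure 1: Algorithm Test-class.

**Theorem 4.1** *For every fixed $\epsilon>0$,* **Test-class** *can be implemented as a tester for $\mathcal C$ with:*

1. *$O(\log n)$ queries, if $\mathcal C$ is tame;*
2. *$O(\log\log n)$ queries, if $\mathcal C$ is unobstructed and spreading;*
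3. *$O(1)$ queries, if $\mathcal C$ is symmetric.*

### 4.2 Building Blocks: Finding a Linear Form

Fix $m\ge2$ and let $\zeta=e^{2\pi\mathrm i/m}$. A *character* is a function $\chi=\zeta^\lambda$ on $\{0,1\}^n$, where $\lambda$ is a linear form into $\mathbb Z_m$. We also regard $\lambda$ as a homomorphism on $\mathbb Z_m^n$. Write $\langle h,\chi\rangle=\mathbb E[h\bar\chi]$.

**Claim 4.1** *For all $m,\tau,\gamma$ there are an $\eta>0$ and a randomized decoder, using a random seed and $O(1)$ bits of advice, with the following property. Let $h:\{0,1\}^n\to[-1,1]$, and suppose that $\chi=\zeta^\lambda$ maximizes $|\langle h,\chi\rangle|$ and that the maximum is at least $\tau$.*

*With probability at least $1-\gamma$ over the seed, some advice makes the decoder return $\lambda(y)$ with probability at least $1-\gamma$ on every input $y\in\mathbb Z_m^n$. The decoder makes $O(1)$ calls to any procedure that evaluates $h$ to within $\eta$ with probability $0.9$.*

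**Proof:** Let $\alpha=\langle h,\chi\rangle$ and $g=h\bar\chi/\alpha$. Then $\mathbb Eg=1$ and $|g|\le1/\tau$. Let $\hat g$ denote the usual Fourier transform on the Boolean cube.

The seed includes a random partition of $[n]$ into $N$ buckets. In each nonempty bucket $S$, let $i$ maximize $p_i=|\hat g(\{i\})|^2$, and put $\beta=\hat g(\{i\})$. The squared $L_2$ distance between $\mathbb E[g\mid x_S]$ and $1+\beta(-1)^{x_i}$ is
$$\sum_{U\subseteq S,\ |U|\ge2}|\hat g(U)|^2+\sum_{j\in S\setminus\{i\}}p_j.\tag{1}$$
Summed over the buckets, the first term has expectation at most $\tau^{-2}/N$. By the choice of $i$, the square of the second term is at most $\sum p_jp_{j'}$, taken over ordered pairs of distinct elements of $S$. Summed over the buckets, this has expectation at most $\tau^{-4}/N$. So for a large constant $N$, with probability $1-\gamma/2$, the quantity (1) is as small as we wish in every bucket.

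Let $\chi_S=\zeta^{\lambda_S}$ be the factor of $\chi$ on $S$. For $x\in\{0,1\}^S$, define
$$\psi(x)=\alpha^{-1}\,\mathbb E_z\big[h(x,z)\,\overline{\chi_{[n]\setminus S}(z)}\big]=\chi_S(x)\,\mathbb E[g\mid x_S=x],$$
$$\Psi(x)=\tfrac12\Big(\psi(x)+\chi_S(\mathbf 1)\,\overline{\psi(\mathbf 1-x)}\Big).$$
Since $\chi_S(\mathbf 1-x)=\chi_S(\mathbf 1)\overline{\chi_S(x)}$, the function $\Psi$ is as close as we wish in $L_2$ to
$$\chi_S(x)\big(1+\mathrm i\,(-1)^{x_i}\operatorname{Im}\beta\big).\tag{2}$$

We now use maximality. Comparing $\chi$ with the characters $\chi\zeta^{\mp x_i}$ gives
$$1\ge\big|\mathbb E[g\zeta^{\pm x_i}]\big|=\big|\cos(\pi/m)\mp\mathrm i\beta\sin(\pi/m)\big|.$$
Taking real parts yields $|\operatorname{Im}\beta|\le\tan(\pi/2m)$. Thus (2) has modulus at least 1, and its argument is within $\pi/2m$ of that of $\chi_S(x)$. Any number at distance less than $1/m$ from (2) has $\chi_S(x)$ as its nearest $m$'th root of unity.

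To estimate $\psi$, include in the seed $R$ uniform samples $z$ for each bucket. The expected squared $L_2$ error of the empirical average is at most $1/(\tau^2R)$. The advice gives a close approximation to $\alpha$, the values $\chi_S(\mathbf 1)$, and the values of $\chi_{[n]\setminus S}$ at the samples.

Choose $R$ large and $\eta$ small, and amplify the evaluations of $h$ by taking medians. Then, with probability $1-\gamma$ over the seed, the following holds in every bucket: rounding the estimate of $\Psi$ gives $\lambda_S(x)$ with error probability at most $1/(10m)$ for a uniform $x$.

Finally, given $y\in\mathbb Z_m^n$, choose $x^1,\dots,x^{2m}\in\{0,1\}^S$ as follows. Independently for each $j\in S$, view $y_j$ as an element of $\{0,\dots,m-1\}$. Put $y_j$ ones among $x_j^1,\dots,x_j^{2m}$ with probability $y_j/m$, and $y_j+m$ ones otherwise, in random positions. The expected number of ones is $m$, so each $x^t$ is uniform. Moreover, $\sum_t\lambda_S(x^t)=\lambda_S(y)$.

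This computes $\lambda_S(y)$ with error probability at most $1/5$. Amplify by majority and sum over the buckets. ■

**Claim 4.2** *For all $k\ge2$ and $\delta>0$ there are a finite abelian group $A$ and a procedure* **Find-form** *that makes $O(1)$ queries to $f$. With probability at least $0.9$, both of the following hold.*

1. *If $f$ is $\delta$-close to a $k$-abelian function, the procedure does not fail.*
2. *Unless it fails, it returns $F:A\to\{0,1\}$ and an oracle for a linear form $\ell$ with $d(f,F\circ\ell)\le6\delta$. On every input, a call to the oracle makes $O(1)$ queries and is correct with probability at least $0.9$, independently of other calls.*

**Proof:** Put $m=k!$, $\tau=\delta/k$ and $A=\mathbb Z_m^{\lceil\tau^{-2}\rceil}$. We first define a form that depends only on $f$.

Start with the empty tuple $\ell_0$, and let $h_j=f-\mathbb E[f\mid\ell_j]$. If some character has correlation at least $\tau$ with $h_j$ in absolute value, append the form of a maximizing character to $\ell_j$ to obtain $\ell_{j+1}$. This increases $\|\mathbb E[f\mid\ell_j]\|_2^2$ by at least $\tau^2$. The process therefore ends within $\tau^{-2}$ steps, with a form $\ell^*$ into $A$ and a residual $h$.

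Suppose $f$ is $\delta$-close to a Boolean $k$-abelian function $f_0$. The function $f_0$ is a combination of at most $k$ characters, with coefficients of modulus at most 1. Hence
$$\|h\|_2^2=\langle h,f_0\rangle+\langle h,f-f_0\rangle\le k\tau+\delta=2\delta.$$
Since $\min(p,1-p)\le2p(1-p)$, rounding $\mathbb E[f\mid\ell^*]$ gives an $F$ with $d(f,F\circ\ell^*)\le4\delta$.

Compose the decoders of Claim 4.1 for the successive steps, adding approximate tables of the functions $\mathbb E[f\mid\ell_j]$ to the advice. With probability $0.99$ over the seeds, some advice of constant length lets us compute $\ell^*$ at every point of $\mathbb Z_m^n$ with error probability at most $10^{-5}$.

The procedure draws the seeds and tries every advice string. For each string it fixes independent coins for every input $y$, drawing them when first needed. This defines a function $\Lambda:\mathbb Z_m^n\to A$ that can be evaluated with $O(1)$ queries. For the correct advice, $\Lambda$ is $0.001$-close to $\ell^*$ with probability at least $0.99$.

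For each $\Lambda$, estimate the rejection probability of the linearity test to within $0.005$, and discard $\Lambda$ if the estimate exceeds $0.01$. Each survivor is $0.03$-close to a homomorphism $\ell$. For every $y$, the value $\Lambda(y+y')-\Lambda(y')$ equals $\ell(y)$ with probability at least $0.94$ over a uniform $y'$. The correct candidate survives and gives $\ell^*$.

For every survivor and every $F$, estimate $d(f,F\circ\ell)$ to within $\delta$. Return a pair whose estimate is at most $5\delta$, and fail if there is none. There are constantly many estimates, so $O(1)$ queries make all of them accurate with probability $0.99$. ■

### 4.3 Building Blocks: Estimating the Distance

Fix $A$ and $F$. For a word $a$ over the alphabet $A$, let $\Delta(a)=d(F\circ\ell_a,\mathcal C)$. By Claim 2.1, inserting or deleting zeros does not change $\Delta$.

A word is *$N$-rich for a subgroup $H$* if it is a concatenation of $N$ words, the letters of each of which generate $H$. For such a word $a$, every nontrivial character of $H$ has expectation at most $\cos^N(\pi/|H|)$ in absolute value at $\ell_a(x)$. So $\ell_a(x)$ tends to the uniform distribution on $H$ as $N\to\infty$, uniformly over these words. In particular, $\ell_a$ is onto $H$ for large $N$.

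**Definition 4.1** *A* type *is a finite sequence of letters and subgroups of $A$. An* $N$-instance *of a type is a word obtained by replacing each subgroup in it by a word that is $N$-rich for that subgroup.*

**Claim 4.3** *For every type $t$ there is a number $\Delta(t)$ such that $\Delta(b)\to\Delta(t)$ as $N\to\infty$, uniformly over the $N$-instances $b$ of $t$.*

**Proof:** We may delete the trivial subgroups from $t$. The infimum of $\Delta$ over the $N$-instances is nondecreasing in $N$. Let $\Delta(t)$ be its limit. It remains to show that every $N$-instance $b$ has $\Delta(b)\le\Delta(t)+o(1)$.

Take an $N'$-instance $a$ with $\Delta(a)\le\Delta(t)+1/N$, where $N'$ is very large compared with $N$ and the length of $b$. We construct a random substitution that turns $\ell_a$ into $\ell_b$. The variables corresponding to letters of $t$ are kept.

Suppose an occurrence of $H$ in $t$ is replaced by $b_1\cdots b_L$ in $b$. Split the corresponding factor of $a$ into $L$ very rich pieces. Choose $c_1,\dots,c_L\in H$ uniformly subject to $\sum_ic_i=0$. For $\sigma\in\{0,1\}$, choose $u_i^\sigma$ uniformly among the assignments to piece $i$ on which its linear form equals $c_i+\sigma b_i$. Substitute $u_i^{y_i}$ for piece $i$.

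For a uniform $y$, the vector $(c_i+y_ib_i)_i$ is uniform given its sum, and this sum is $o(1)$-close to uniform on $H$. Hence the vector is $o(1)$-close to uniform on $H^L$. By the choice of $N'$, so is the vector of values of the pieces under a uniform assignment. Given the vector, the substituted string and the uniform assignment have the same distribution.

The substituted string is therefore $o(1)$-close to uniform. Apply the substitution to a member of $\mathcal C$ closest to $F\circ\ell_a$. The result lies in $\mathcal C$, and its expected distance from $F\circ\ell_b$ is at most $\Delta(a)+o(1)$. ■

**Claim 4.4** *Assign a positive integer $N(t)$ to every type $t$. There is a finite set of types such that every word $a$ is an $N(t)$-instance of some $t$ in the set. Given the oracle for $\ell_a$, such a $t$ can be found with probability $0.9$ by $O(\log n)$ calls.*

**Proof:** Maintain a partition of $a$ into single letters and factors, each factor labeled by the subgroup it generates. This defines a type $t$. Start with a single factor.

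Suppose a factor labeled $H$ is not $N(t)$-rich. Repeatedly remove its shortest prefix that generates $H$. Fewer than $N(t)$ prefixes are removed. Each of them is a word generating a proper subgroup of $H$, followed by one letter, and the remainder also generates a proper subgroup. Refine the partition accordingly and continue.

Every step replaces a subgroup by finitely many letters and proper subgroups, so there is no infinite sequence of steps. Each type has finitely many possible successors. By König's lemma, the number of steps and the number of reachable types are bounded independently of $a$.

The subgroup generated by an interval of $a$ can be found with $O(1)$ calls on random inputs supported on the interval. Indeed, such a value falls outside any given proper subgroup with probability at least $1/2$. Each shortest prefix can thus be found by noisy binary search. The same greedy removal decides whether a factor is $N(t)$-rich, so boundedly many searches suffice. ■

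It follows that every sequence of words has a subsequence that *converges to a type* $t$, meaning that its $N$'th word is an $N$-instance of $t$. Otherwise we could choose each $N(t)$ so that only finitely many terms of the sequence are $N(t)$-instances of $t$, contradicting Claim 4.4.

For a type $t$, let $H(t)$ be the sum of its subgroups. Let $\sigma(t)$ be the sequence of cosets modulo $H(t)$ of those letters of $t$ that lie outside $H(t)$.

**Claim 4.5** *If $\mathcal C$ is unobstructed and spreading, then $\Delta(t)$ depends only on $H(t)$ and $\sigma(t)$.*

**Proof:** The main step is to show that
$$\Delta(u'Hv')\le\Delta(uHv)\tag{3}$$
whenever the words $u',v'$ are congruent to $u,v$ modulo $H$, letter by letter. Exchanging their roles then gives equality. Let $x$ denote the variables of $u$ and $v$, and fix a small $\gamma>0$.

Take an $N$-instance $a$ of $uHv$, and a member $g$ of $\mathcal C$ closest to $F\circ\ell_a$. Consider the OBDD of $g$ on the rich factor of $a$. Below, "many" means a number that tends to infinity with $N$.

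By Ramsey's theorem there are many consecutive intervals, each generating $H$, all of whose consecutive unions have the same value $r$ of $\rho$. By Claim 3.3, the union of many consecutive ones contains no defect of rank $r$. Among these, take the first $K(\gamma)$ as a head and the last $K(\gamma)$ as a tail.

Fix at random all variables of the rich factor outside the middle. By Claim 3.2, both the head and the tail have maps of rank $r$ with probability at least $1-2\gamma$. For some fixing with this property, the distance between the restrictions of $g$ and $F\circ\ell_a$ is at most $\Delta(a)/(1-2\gamma)$. The restriction of $g$ now depends on the middle variables *exactly* through a linear form into an abelian subgroup of $S_r$.

Pair this form with the part of $\ell_a$ on the middle, obtaining a form into an abelian subgroup of $S_r\times H$. Apply Ramsey's theorem again, coloring a union of intervals by the subgroup that its paired coefficients generate. We get many consecutive intervals that generate the same subgroup $H'$. The projection $\mathrm{pr}:H'\to H$ is onto. Fix the other middle variables without increasing the distance. The two functions become
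$$\Phi(x,\lambda(z))\qquad\text{and}\qquad F\big(\ell_{uv}(x)+c+\mathrm{pr}\,\lambda(z)\big),$$
where $c\in H$ and the coefficients of $\lambda$ form a very rich word for $H'$.

There are finitely many triples $(H',\Phi,c)$, so one of them occurs for infinitely many $N$. Every linear form into $H'$ is a minor of every sufficiently rich one. Hence $\mathcal C$ admits this $\Phi$ at $|u|$. Letting $N\to\infty$ also gives
$$\Pr_{x,\ h\in H'}\big[\Phi(x,h)\ne F(\ell_{uv}(x)+c+\mathrm{pr}\,h)\big]\le\frac{\Delta(uHv)}{1-2\gamma}.\tag{4}$$

Choose a linear form $\mu$ into $H'$ with $\mathrm{pr}\,\mu=\ell_{u'v'}-\ell_{uv}$, and an element $h_0$ with $\mathrm{pr}\,h_0=-c$. Since $\mathcal C$ is spreading, it contains $\Phi(x,h_0+\mu(x)+\lambda(z))$ for every $\lambda$. Here the constant $h_0$ is obtained by fixing an extra variable.

As $\lambda$ becomes richer, the distance of this function from $F(\ell_{u'v'}(x)+\mathrm{pr}\,\lambda(z))$ tends to the left side of (4). The coefficients of the latter function form increasingly rich instances of $u'Hv'$. Letting $\gamma\to0$ proves (3).

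Now let $t=t_1Ht_2$ be any type containing a subgroup $H$. Apply (3) to increasingly rich instances $u,v$ of $t_1,t_2$, padded with zeros as needed. By Claim 4.3, the following changes within $t_1$ and $t_2$ preserve $\Delta(t)$:

- replacing a subgroup $J$ by $J+H$;
- inserting or deleting a letter or subgroup contained in $H$;
- changing a letter within its coset modulo $H$.

Using the first change repeatedly, turn one of the subgroups into $H(t)$. Then insert $H(t)$ at the front and delete everything else contained in $H(t)$. This leaves $H(t)$ followed by representatives of $\sigma(t)$, which may be chosen arbitrarily. If $t$ contains no subgroup, it suffices to delete its zeros. ■

The *$B$-profile* of a word records the following for every subgroup $H$. If more than $B$ letters lie outside $H$, it records only that fact. Otherwise it records the sequence of their cosets modulo $H$. The *unordered* $B$-profile records multisets in place of sequences.

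**Claim 4.6** *Let $\mathcal C$ be unobstructed and spreading. For every $\delta>0$ there is a $B$ such that words $a,a'$ with the same $B$-profile satisfy $|\Delta(a)-\Delta(a')|\le\delta$. If $\mathcal C$ is symmetric, the same holds for unordered profiles.*

**Proof:** Otherwise take a counterexample for every $B$, and pass to a subsequence along which the two words converge to types $t$ and $t'$.

Along a sequence converging to $t$, the number of letters outside $H$ is constant if $H\supseteq H(t)$, and tends to infinity otherwise. Equality of the profiles thus gives $H(t)=H(t')$, and then $\sigma(t)=\sigma(t')$. Claims 4.3 and 4.5 yield a contradiction.

For unordered profiles, $\sigma(t')$ is a permutation of $\sigma(t)$. In a symmetric class, permuting letters does not affect $\Delta$. ■

**Claim 4.7** *Given the oracle for $\ell_a$, the unordered $B$-profile of $a$ can be found with $O(1)$ calls, and its $B$-profile with $O(\log\log n)$ calls, each with probability $0.9$.*

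**Proof:** For each $H$, hash the positions into a sufficiently large constant number of buckets. If at most $B$ letters lie outside $H$, then with high probability they fall in distinct buckets. Otherwise, with high probability, some $B+1$ of them do.

Random inputs supported on a bucket reveal whether it contains a letter outside $H$. If it contains exactly one, then the value of $\ell_a$ on the indicator of the bucket gives that letter's coset. This finds the unordered profile.

Let $i$ be the position of such a letter. For any $U\subseteq[n]$, evaluating $\ell_a$ modulo $H$ on the indicator of the intersection of $U$ with the bucket tells us whether $i\in U$. We can therefore compare two such positions as in Nisan's protocol for Greater-Than [20]. Constantly many random parities test whether prefixes of their binary expansions agree. Noisy binary search then finds the first differing bit with $O(\log\log n)$ calls, and we read that bit. ■

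### 4.4 Wrapping it all up

**Proof of Theorem 4.1:** In all three cases $\mathcal C$ is tame, by Theorem 3.1 and Claim 3.4. There are finitely many possible functions $F$, so the constants below are independent of the input.

For Item 1, use Claim 4.3 to choose $N(t)$ so that $\Delta$ is within $\delta$ of $\Delta(t)$ on all $N(t)$-instances of $t$. Step 3 finds a type $t$ by Claim 4.4 and returns $\Delta(t)$.

For Items 2 and 3, Step 3 finds the appropriate profile by Claim 4.7. It returns $\Delta(a')$ for a fixed word $a'$ with that profile, which is accurate by Claim 4.6.

Steps 2 and 3 both meet their guarantees with probability at least $0.8$. Assume they do. If $f\in\mathcal C$, then **Find-form** does not fail and the estimate is at most $7\delta$. If $d(f,\mathcal C)>20\delta$, then either **Find-form** fails or the estimate exceeds $13\delta$. ■

### 4.5 A Sublinear Tester for a Class that is Not Tame

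A *term* is a nonempty conjunction of literals on distinct variables. Two terms *overlap* if each has a variable that strictly precedes some variable of the other. Let $\mathcal D$ consist of the constant 1 and all disjunctions of pairwise non-overlapping terms.

This class is minor-closed. It has width 3, since at most one term crosses each cut between adjacent variables. It has a tribes obstruction, with $\Gamma$ the disjunction.

**Theorem 4.2** *For every fixed $\epsilon>0$, the class $\mathcal D$ can be tested with $O(\sqrt n\log^3n)$ queries.*

**Proof:** The *weight* of a disjunction $g$ of distinct non-overlapping terms $P$ is $W=\sum_P2^{-|P|}$. If $g\not\equiv1$, then
$$2^{-16W}\le\Pr[g=0]\le e^{-W/4}.\tag{5}$$
For the upper bound, split the terms into four families, each consisting of terms on disjoint variables: positive literals, negative literals, and the longer terms in odd and in even positions.

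For the lower bound, the terms of length at most 2 involve at most $8W$ variables. Fix these as in a zero of $g$. Each longer term has $|P|-2$ interior variables that occur in no other term. They falsify it with probability $1-4\cdot2^{-|P|}\ge2^{-8\cdot2^{-|P|}}$, independently for different terms.

The tester first estimates $\Pr[f=0]$ to within $\epsilon/4$, and accepts if the estimate is at most $3\epsilon/4$. So assume $\Pr[f=0]\ge\epsilon/2$, and put $W_0=4\ln(2/\epsilon)$.

*Finding a term.* Suppose $f\in\mathcal D$. By deleting literals we may assume that its terms are distinct prime implicants. By (5), its weight is at most $W_0$. Say that an assignment $y$ to an interval $I$ *forces* $f$ if it makes $f$ identically 1.

We claim that $y$ forces $f$ only if it satisfies a term contained in $I$. If a term crosses an end of $I$, then by primality some zero of $f$ satisfies its literals inside $I$, and hence falsifies it outside $I$. Use this zero on the side or sides where the term leaves $I$, and any zero on a side with no crossing term. Together with $y$, this falsifies all terms not contained in $I$, proving the claim.

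A non-forcing assignment leaves a disjunction of weight at most $W_0+1$. By (5), forcing can thus be decided with $O(\log n)$ queries and error $n^{-2}$.

Given $x$ with $f(x)=1$, two binary searches find a minimal interval on which $x$ forces $f$. This interval is the span of a term $P$ satisfied by $x$. It contains no other term, since that would be a literal at an endpoint of $P$, which primality excludes. Flipping a set of positions in the interval therefore destroys forcing exactly when the set contains a variable of $P$. Binary search finds all these variables with $O(\log^2n)$ forcing tests, provided that $|P|\le3\log n$.

*The tester.* A *trial* picks a uniform $x$. If $f(x)=1$, it runs the above search, and rejects unless it obtains a term $P$ of length at most $3\log n$ that $x$ satisfies. It then queries $f$ at $O(\log n)$ random points satisfying $P$. It rejects if it sees a zero, and otherwise returns $P$.

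The tester runs $O(\sqrt n)$ trials. It rejects if a trial rejects or if two distinct returned terms overlap. A member of $\mathcal D$ passes with high probability, since a uniform $x$ satisfies one of its longer terms with probability at most $n^{-2}$.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathcal D$. We may assume that a trial rejects with probability at most $\epsilon/8$. Call $P$ *good* if $\Pr[f=0\mid P]\le\epsilon/(2W_0+2)$. Other terms are returned with probability $o(1)$. Form the overlap graph on the good terms, and let the *mass* of a term be the probability that a trial returns it.

Every vertex cover has mass above $\epsilon/4$. Otherwise the disjunction $g$ of the remaining terms lies in $\mathcal D$ and satisfies $\Pr[f=1,g=0]\le\epsilon/2$. If its weight exceeds $W_0+1$, discard terms until the weight lies in $[W_0,W_0+1]$. By (5), this preserves the last bound. Goodness now gives $\Pr[f=0,g=1]\le\epsilon/2$, a contradiction.

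We finish with a birthday argument of the kind used in [10]. We find at most $3n$ pairs of events, all disjoint, such that two trials falling in the two events of a pair return overlapping terms. Both events of pair $i$ will have probability at least $m_i$, where $\sum_im_i\ge\epsilon/16$.

Group the terms of length at least 2 by their first variable. Each group is a clique. Set aside all but the heaviest term of each group. If the terms set aside have mass at least $\epsilon/8$, split each group into two events, alternating in order of mass.

Otherwise, at most $3n$ terms remain, and every vertex cover of their graph has mass above $\epsilon/8$. Repeatedly choose an edge whose endpoints both have mass left, and remove the smaller amount $m_i$ from both. Each step exhausts a vertex, and the exhausted vertices form a cover. This again gives the required pairs.

Since $\sum_im_i^2=\Omega(\epsilon^2/n)$, with high probability $O(\sqrt n/\epsilon)$ trials hit both events of some pair. ■

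## 5 Lower Bounds

All bounds in this section hold for adaptive testers with two-sided error, for a sufficiently small constant $\epsilon$ that depends on $\mathcal C$. We pad the constructions with irrelevant variables when necessary.

### 5.1 Lower Bounds for Classes that are Not Symmetric or Not Spreading

**Theorem 5.1** *If $\mathcal C$ is not symmetric, then testing it requires $\Omega(\log\log n)$ queries.*

**Proof:** Adjacent transpositions generate all permutations. So some $f\in\mathcal C$, on $s$ variables, leaves $\mathcal C$ when $x_j$ and $x_{j+1}$ are exchanged. Replace these two variables by $v_1,\dots,v_{2M}$, where $M=\Theta(n)$. For Alice's input $p\in[M]$ and Bob's input $p'\in[M]$, consider
$$f(x_1,\dots,x_{j-1},v_{2p-1},v_{2p'},x_{j+2},\dots,x_s).$$
This function lies in $\mathcal C$ if $p\le p'$. Otherwise its distance from $\mathcal C$ is at least $2^{-s}$, by Claim 2.1. The players can answer each query by exchanging two bits, so the bound follows from that for Greater-Than. ■

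**Theorem 5.2** *If $\mathcal C$ is not spreading, then testing it requires $\Omega(\log n)$ queries.*

**Proof:** Add the terms of the form $\mu$ in Definition 2.2 one at a time. We find a $\Phi$ that is admitted at $j$, an index $i$, and $c\in H$, such that $\Phi(x,h+cx_i)$ is not admitted at $j$. By reversing the order if necessary, assume $i\le j$.

Fix $\lambda$ with $\Phi(x,\lambda(z)+cx_i)\notin\mathcal C$. Extend $\lambda$ by one variable for each element of $H$, with that element as its coefficient. Then $\Phi(x,\lambda(z)+cx_i+c')\notin\mathcal C$ for every $c'\in H$, since fixing the new variables can cancel $c'$.

Place $M=\Theta(n)$ blocks of $j$ variables before $z$ and $x_{j+1},\dots,x_s$. Let $v_p$ be the $i$'th variable of block $p$. For an instance $(b,p)$ of Augmented Index, let block $p$ serve as $x_1,\dots,x_j$, and consider
$$\Phi\Big(x,\ \lambda(z)+\sum_{p'\ge p}b_{p'}v_{p'}c\Big).$$
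If $b_p=0$, this function lies in $\mathcal C$. If $b_p=1$, every fixing of the other blocks leaves a function of constantly many variables that lies outside $\mathcal C$. By Claim 2.1 its distance from $\mathcal C$ is then $\Omega(1)$.

Given the public coins, a $q$-query tester has fewer than $2^q$ possible queries. For each of them Alice sends $\sum_{p'=1}^Mb_{p'}v_{p'}c$. Bob subtracts the terms with $p'<p$ and simulates the tester. Hence $2^q=\Omega(M)$. ■

### 5.2 A Lower Bound for the Tribes Obstruction

**Theorem 5.3** *If $\mathcal C$ has a tribes obstruction, then testing it requires $\Omega(\sqrt{n/\log n})$ queries.*

Let $D=2^k$ and $M=D/16$, where $k$ is largest with $kM\le n$. Then $D=\Theta(n/\log n)$. Take $\Gamma$ from Definition 3.1, and put $R=8c_w$. For sets $U_1,\dots,U_M\subseteq\{0,1\}^k$, define
$$f_U(y)=\Gamma\big(\mathbb 1[y_1\in U_1],\dots,\mathbb 1[y_M\in U_M]\big).$$
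We use two distributions, in both of which the sets are independent. In the first, each $U_j$ is a uniform singleton. Then $f_U\in\mathcal C$, by closure under negation. In the second, $U_j$ is a uniform $R$-element set with probability $1/R$, and is empty otherwise.

**Claim 5.1** *Under the second distribution, with probability $1-o(1)$, the function $f_U$ is $1/(200R)$-far from every function of width $w$.*

**Proof:** Complementation preserves width, so assume $\Gamma(0)=0$. Condition on the set of blocks with $U_j\ne\emptyset$. With probability $1-o(1)$ their number $m$ satisfies $D/32\le Rm\le D/8$, and so $\mathbb Ef_U\le1/8$.

By averaging, it suffices to consider width-$w$ functions $g$ of the $km$ variables in these blocks. There are at most $2^{c_wkm}$ of them, and we may assume $\mathbb Eg\le1/4$.

Fix $g$, and let $L_j=\{u:\mathbb E[g\mid y_j=u]\ge1/2\}$. As the blocks are independent,
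$$\sum_j\frac{|L_j|}{16D}\le\sum_j\operatorname{Var}\big(\mathbb E[g\mid y_j]\big)\le\operatorname{Var}g\le\frac14.$$
Thus $\sum_j|L_j|\le128Rm$, and at most $m/4$ blocks have $|L_j|>512R$.

Suppose $u\in U_j\setminus L_j$. With probability at least $3/(8D)$, we have $y_j=u$, no other block lies in its set, and $g(y)=0$. On this event $f_U(y)=1$, and these events are disjoint for different $j$. If $U_j\not\subseteq L_j$ for at least $m/2$ blocks, the distance is therefore at least $3/(512R)>1/(200R)$.

So closeness to $g$ requires at least $m/4$ blocks with $U_j\subseteq L_j$ and $|L_j|\le512R$. This has probability at most $2^m(512R/D)^{Rm/4}$. Since $R/4=2c_w$, the union bound over $g$ gives $2^{-c_wkm+O(m)}=o(1)$. ■

**Proof of Theorem 5.3:** Strengthen the oracle so that it returns all $M$ membership bits. For $q<D$ queries, we may assume that the algorithm never repeats a string within a block, as it could substitute a new one. Each $U_j$ has a distribution that is invariant under permutations of $\{0,1\}^k$. Hence the $q$-bit answer patterns of the blocks are independent, and they are distributed as if the queried strings were fixed in advance.

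Under the first distribution, each unit vector has probability $1/D$ and the zero pattern has probability $1-q/D$. Under the second, each bit is 1 with probability $1/D$, and any two bits are both 1 with probability at most $R/D^2$. So each unit vector has probability at least $1/D-qR/D^2$, and the zero pattern has probability at least $1-q/D$.

The statistical distance is thus at most $q^2R/D^2$ per block, and at most $q^2R/D$ in total. By Claim 5.1, a tester needs $q=\Omega(\sqrt D)$. ■

### 5.3 A Lower Bound for the Group Obstruction

**Theorem 5.4** *If $\mathcal C$ has a group obstruction, then testing it requires $\Omega(n)$ queries.*

Take $L=2(w+1)$ and $M=\lfloor n/L\rfloor$, and let $G,c,S,u,\mathcal F$ be as in Definition 3.2. Choose $s_1,\dots,s_M\in S$ uniformly and independently, and let
$$\Pi(y)=s_1(y_1)\cdots s_M(y_M).$$
Let $\Pi'$ be obtained by replacing $s_j$ with $u$ for a uniform $j\in[M]$.

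**Claim 5.2** *Distinguishing the $G$-valued oracles $\Pi$ and $\Pi'$ with advantage $1/3$ requires $\Omega(M)$ queries.*

**Proof:** Fix a deterministic algorithm that makes $q$ queries, and let $\tau$ be the leaf of its decision tree reached on $\Pi$. The entropy of $\tau$ is at most $q\log|G|$. By the chain rule, applied in both directions, at least $99\%$ of the indices $j$ satisfy
$$I(s_j;\tau\mid s_{<j})+I(s_j;\tau\mid s_{>j})\le200\,q\log|G|/M.$$
Fix such a $j$. Let $\tau_v$ be the leaf reached when $s_j$ is replaced by a function $v$. By Pinsker's inequality there is an $\eta=O(\sqrt{q/M})$ such that, for all $s\in S$, the pairs $(\tau_s,s_{<j})$ and $(\tau_1,s_{<j})$ have distributions within $L_1$ distance $\eta$. The same holds with $s_{>j}$ in place of $s_{<j}$.

Consider pairs $z=(\xi,g)$, where $\xi$ is a leaf and $g\in G^q$. Given $\xi$, evaluate every factor on the $q$ queries leading to $\xi$, so that it becomes an element of $G^q$. Define
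$$\alpha(z)=\Pr[s_1\cdots s_{j-1}=g],$$
$$\beta(z)=\Pr[g\,s_{j+1}\cdots s_M\text{ equals the vector of answers leading to }\xi].$$
A function $v$ on block $j$ acts on these pairs by the bijection $z\mapsto zv=(\xi,gv)$.

With $v$ in position $j$, the probability of reaching $\xi$ with $s_1\cdots s_{j-1}=g$ is $\alpha(z)\beta(zv)$. The probability of reaching $\xi$ with $s_1\cdots s_{j-1}v=g$ is $\alpha(zv^{-1})\beta(z)$. The first of these events is determined by the leaf and $s_{<j}$, and the second by the leaf and $s_{>j}$. Since $S$ is closed under inversion, for every $s\in S$ we get
$$\sum_z\alpha(z)\,|\beta(zs)-\beta(z)|\le\eta,\qquad\sum_z\beta(z)\,|\alpha(zs)-\alpha(z)|\le\eta.\tag{6}$$

Let $\omega(z)=\alpha(z)\beta(z)$, which is a probability distribution. Put $\theta=\sqrt\eta$, and assume that $q/M$ is small enough that $\theta\le1/2$. Call $z$ *bad* if some $s\in S$ has $\alpha(zs)<(1-\theta)\alpha(z)$ or $\beta(zs)<(1-\theta)\beta(z)$. By (6), the bad pairs have $\omega$-mass at most $2|S|\theta$.

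Write $u=v_1\cdots v_b$ with $v_i\in S$, where $b$ is a constant. Follow the path $z,\ zv_1,\ zv_1v_2,\dots$. If its first bad pair occurs after $i$ steps, then that pair has mass at least $4^{-i}\omega(z)$. Each step is a bijection. So the pairs whose path meets a bad pair in fewer than $b$ steps have total mass at most $4^b\cdot2|S|\theta$.

Every other $z$ satisfies $\alpha(z)\beta(zu)\ge(1-\theta)^b\omega(z)$. Thus $\tau_u$ is within statistical distance $O(\theta)$ of $\tau_1$, which is within $\eta$ of $\tau$. Averaging over $j$, the advantage is at most $0.01+O((q/M)^{1/4})$. This bound extends to randomized algorithms by averaging over their coins. ■

**Proof of Theorem 5.4:** For every $\varphi\in\mathcal F$ we have $\varphi\circ\Pi\in\mathcal C$.

In $\Pi'$, any fixing of the blocks other than $j$ leaves a function $g\,u(y_j)\,g'$. Some $\varphi\in\mathcal F$ separates $gg'$ from $gcg'$. Assigning unit vectors to the two halves of $y_j$ shows that $\varphi(g\,u(y_j)\,g')$ has width at least $w+1$. A single $\varphi$ has this property for at least a $1/|\mathcal F|$ fraction of the fixings. By Claim 2.1, it satisfies $d(\varphi\circ\Pi',\mathcal C)\ge2^{-L}/|\mathcal F|$.

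Since $|\mathcal F|\le2^{|G|}$, running an amplified tester for each $\varphi$ distinguishes $\Pi$ from $\Pi'$ with only a constant factor more queries. The theorem follows from Claim 5.2. ■

### 5.4 Completing the Classification

**Proof of Theorem 1.1:** An unobstructed class is tame by Theorem 3.1. Conversely, a tame class has an $O(\log n)$-query tester by Item 1 of Theorem 4.1, so it is unobstructed by Theorems 5.3 and 5.4. Thus the tame classes are exactly the unobstructed ones. By Claim 3.4, exactly one of the four cases applies.

The upper bounds in the first three cases are those of Theorem 4.1, and the $O(n)$ bound was noted in Section 2.1. The lower bounds in the second and third cases are Theorems 5.1 and 5.2. The lower bound in the fourth case follows from Theorems 5.3 and 5.4. ■

**Proof of Theorem 1.2:** The class $\mathcal D$ has a tribes obstruction, so it is not tame, and Theorem 4.2 gives its tester.

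The programs over a non-abelian group $G$ form a minor-closed class of width at most $|G|$. As in the proof of Claim 3.3, the set $S=\{g^{x_i}:g\in G,\ i\le L\}$ and any nontrivial commutator $c$ give a group obstruction. Theorem 5.4 now applies. ■
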